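\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinit}{\omega_{\mathrm{init}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vt}[1]{v_j^{(#1)}}
\newcommand{\Wt}[1]{W^{(#1)}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Random Feature Amplification:\\ A Short Proof from One Gradient Inequality}}
\author{Claude}
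\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of a theorem of Frei, Chatterji and Bartlett: a two-layer ReLU network of constant width, trained by early-stopped gradient descent on XOR cluster data with noisy labels, fits exactly the clean samples and has test error close to the noise rate. We derive everything we need about the dynamics from one inequality for the gradient of a single neuron, valid on a whole ball around each cluster mean. Read with one sign, it shows that useful neurons grow. Read with the other, it shows that harmful neurons stay nearly silent. The proof needs no separate analysis of the first step, no reduction to a subnetwork, and no uniform convergence. It also removes the lower bound on the step-size and reduces the excess test error from $O(\sqrt{\log(1/\delta)/n})$ to $\delta/n$, for $n$ samples and failure probability $4\delta$.
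\end{abstract}

\section{Introduction}
The XOR cluster distribution is a basic test for theories of feature learning. It has two positive clusters centered at $\pm\mu_1$ and two negative clusters centered at $\pm\mu_2$, with $\mu_1\perp\mu_2$, so no hyperplane separates the classes. Frei, Chatterji and Bartlett~\cite{FCB23} proved that gradient descent from a small random initialization learns this distribution with a two-layer ReLU network of constant width, even if a constant fraction of the labels is corrupted.

The mechanism they identified is easy to describe. Neurons that start out weakly correlated with a cluster of their own sign are amplified, while correlations with clusters of the opposite sign remain small. Their proof is much longer than this description. It takes nine lemmas and a Rademacher complexity bound, and it expands the gradient separately for the first step, for the later steps, for the opposite class, and for the final margin.

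In this work, we prove the same theorem, under the same assumptions, with a single gradient computation. Call a weight vector \emph{aligned} with a cluster mean $\mu$ if it is active on the samples near $\mu$ and inactive on those near $-\mu$, apart from a small fraction of exceptions. We show that a gradient step moves the pre-activation of an aligned neuron in the same direction at \emph{every} point of a ball around $\mu$. The direction is up if the sign of the neuron is the label of $\mu$, and down otherwise. This point of view makes four parts of the original argument unnecessary.
\begin{enumerate}[itemsep=2pt]
\item \emph{The first step.} If all pre-activations on the ball go up, no new exception can appear. Alignment therefore preserves itself from time zero, and we never estimate the angle between a neuron and a cluster mean.
\item \emph{Anti-concentration of the data.} We fix the sample and use only the randomness of the weights. Markov's inequality shows that a Gaussian vector is aligned with probability at least $1/4$.
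\item \emph{The good subnetwork.} A neuron of the wrong sign that is active on the whole ball is automatically aligned, and so is pushed down. This controls every such neuron, whatever its initial direction, and leaves no remainder of the network to bound.
\item \emph{Uniform convergence.} We obtain a margin on the entire ball, so test points are covered together with training points.
\end{enumerate}

\subsection{Related work}
The closest work is~\cite{FCB23}, which contains the theorem and, to our knowledge, its only previous proof. We take several ideas from it: the division into amplified and suppressed correlations, the use of early stopping to keep the loss derivatives bounded below, the observation that a correlation which decreases whenever it is large can overshoot by at most one step, and the use of Paouris' inequality to place the samples near their means. We do not invoke any of its results. Earlier, Brutzkus and Globerson~\cite{BG19} analyzed the hinge loss on the four noiseless XOR points in the plane. There, a neuron with the right initial sign grows toward its point while its component along the other class stays of the order of the step-size. Our proof can be read as a version of their picture that tolerates clusters and corrupted labels.

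A second group of works exploits activation patterns that persist during training. Examples include the analyses of gradient flow on orthogonally separable data by Phuong and Lampert~\cite{PL21} and Min, Mallada and Vidal~\cite{MMV24}, and the analysis of benign overfitting by Kou et al.~\cite{KCCG23}. Our argument that alignment is preserved is of this type. At initialization we use the random hyperplane identity familiar from Goemans and Williamson~\cite{GW95}.

Finally, XOR-type data has been studied in other regimes. Xu et al.~\cite{XWF24} treat nearly orthogonal samples, for which the network fits the noisy labels; they too define alignment by counting activations. Shi, Wei and Liang~\cite{SWL23} treat Gaussian mixtures with fresh samples at each step and a trained second layer. Glasgow~\cite{Gla24} treats inputs on the hypercube, and Braun and Imaizumi~\cite{BI26} treat isotropic Gaussian inputs. These results concern different distributions or algorithms and do not contain the theorem proved here.

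\section{Preliminaries}
We use the setting of~\cite{FCB23}. Throughout, $\norm{\cdot}$ is the Euclidean norm and $[k]=\{1,\dots,k\}$.

Let $\mu_1,\mu_2\in\R^d$ be orthonormal. The set of cluster means is $\calM=\{\pm\mu_1,\pm\mu_2\}$, and their clean labels are $\tilde y(\pm\mu_1)=1$ and $\tilde y(\pm\mu_2)=-1$. An example $(x,y)\sim\mathsf P$ is generated as follows.
\begin{enumerate}[itemsep=2pt]
\item Draw $\bar x$ uniformly from $\calM$. Independently, draw $z$ from a fixed log-concave distribution with $\E z=0$ and $\E zz^\top=\sigma^2I_d$, where $\sigma>0$. Put $x=\bar x+z$.
\item Put $y=-\tilde y(\bar x)$ with probability $\eta(x)$ and $y=\tilde y(\bar x)$ otherwise. The function $\eta(\cdot)\in[0,1]$ is arbitrary, and $\eta:=\E\,\eta(x)$ is the \emph{noise rate}.
\end{enumerate}
The training set consists of $n$ independent examples $(x_i,y_i)$, with cluster means $\bar x_i$. We write $\calN=\{i:y_i\ne\tilde y(\bar x_i)\}$ for the noisy indices and $\calC=[n]\setminus\calN$ for the clean ones.

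For $W\in\R^{m\times d}$ with rows $w_j$, the network is
\[
f(x;W)=\sum_{j=1}^m a_j\,\phi(\ip{w_j}{x}),\qquad \phi(q)=\max\{0,q\}.
\]
The $a_j$ are fixed: $\lfloor m/2\rfloor$ of them equal $1/\sqrt m$, equally many equal $-1/\sqrt m$, and for odd $m$ the last is zero. The entries of $\Wt0$ are i.i.d.\ $\mathsf N(0,\sinit^2)$, independent of the data. With $\ell(q)=\log(1+e^{-q})$ and any choice of $\phi'(0)\in[0,1]$, gradient descent is
\[
\Wt{t+1}=\Wt t-\alpha\nabla\widehat L(\Wt t),\qquad \widehat L(W)=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i;W)\big).
\]
For $\delta\in(0,1/2)$ and a large constant $C$, the assumptions of~\cite{FCB23} are:
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item\label{a:d} $d\ge C\max\{\log^2(n/\delta),\log(m/\delta)\}$;
\item\label{a:sigma} $\sigma^2\le1/(C^2d)$;
\item\label{a:n} $n\ge C\log(m/\delta)$;
\item\label{a:eta} $\eta\le1/C$;
\item\label{a:m} $m\ge C\log(1/\delta)$;
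\item\label{a:init} $0<\sinit^2\le1/(C^4md)$;
\item\label{a:step} $1/(2\sqrt C)\le\alpha\le1/\sqrt C$.
\end{enumerate}

Besides the inequalities of Markov and Hoeffding, we use one outside result. By Paouris' inequality~\cite{Pao06} (see~\cite[Theorem 1]{ALL14}, with $t=1$), there is an absolute constant $K$ such that every log-concave random vector $Z\in\R^d$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:paouris}
\P\big(\norm Z\ge K\sqrt d\big)\le e^{-\sqrt d}.
\end{equation}

\section{Main results}
The following is the main theorem of~\cite{FCB23}. The intermediate bound $\eta+\delta/n$ is an improvement that comes with our proof.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ and $C\ge C_*:=\max\{10^9,10^4K\}$, and assume \ref{a:d}--\ref{a:step}. Let $T=1+1/(4\alpha)$, rounded either way if it is not an integer. With probability at least $1-4\delta$ over the sample and the initialization, both of the following hold.
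\begin{enumerate}
\item We have $y_i=\sgn f(x_i;\Wt T)$ for all $i\in\calC$, and $y_i\ne\sgn f(x_i;\Wt T)$ for all $i\in\calN$.
\item The test error obeys
\[
\P_{(x,y)\sim\mathsf P}\big(y\ne\sgn f(x;\Wt T)\big)\le\eta+\frac\delta n\le\eta+C\sqrt{\frac{\log(1/\delta)}{n}}.
\]
\end{enumerate}
\end{theorem}

Both parts follow from a margin bound on four balls. We fix, once and for all,
\[
\eps:=10^{-4},\qquad B_\mu:=\{x\in\R^d:\norm{x-\mu}\le\eps\}.
\]

\begin{proposition}\label{prop:margin}
Let $\delta\in(0,1/2)$ and $C\ge C_*$, and assume \ref{a:d}--\ref{a:init}. Let $0<\alpha\le\eps$, and let $T$ be an integer with $1/4\le\alpha T\le1/3$. With probability at least $1-4\delta$, we have $x_i\in B_{\bar x_i}$ for all $i\in[n]$, and
\[
\tilde y(\mu)\,f(x;\Wt T)\ge\eps\qquad\text{for all $\mu\in\calM$ and all $x\in B_\mu$.}
\]
\end{proposition}

The step-size here may be arbitrarily small, even in comparison with the initialization. In particular, Theorem~\ref{thm:main} remains true without the lower bound in~\ref{a:step}.

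\section{Proofs}\label{sec:proofs}
This section states four lemmas and deduces Proposition~\ref{prop:margin}, whose hypotheses are assumed throughout. The lemmas and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:proofs}.

Let $I_\mu=\{i:\bar x_i=\mu\}$. We rescale the neurons by setting $\vt t=\sqrt m\,w_j^{(t)}$, and call $s_j=\sqrt m\,a_j$ the \emph{sign} of neuron $j$. Then
\begin{equation}\label{eq:update}
f(x;\Wt t)=\frac1m\sum_{j=1}^m s_j\,\phi(\ip{\vt t}{x}),\qquad \vt{t+1}=\vt t+\alpha s_j\,G_t(\vt t),
\end{equation}
where
\[
G_t(v):=\frac1n\sum_{i=1}^n g_{i,t}\,\phi'(\ip v{x_i})\,y_ix_i,\qquad g_{i,t}:=\frac1{1+\exp(y_if(x_i;\Wt t))}\in(0,1).
\]

\subsection{Sample Properties and Random Initialization}
We need only three coarse facts about the training set.

\begin{lemma}\label{lem:sample}
With probability at least $1-2\delta$ over the sample,
\[
\text{\textup{(a)} $x_i\in B_{\bar x_i}$ for all $i$;}\qquad
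\text{\textup{(b)} $|\calN|\le\eps n$;}\qquad
\text{\textup{(c)} $|I_\mu|\ge n/5$ for all $\mu\in\calM$.}
\]
\end{lemma}

A random neuron cannot be expected to separate two opposite clusters perfectly, so we allow it a few mistakes.

\begin{definition}\label{def:aligned}
Given $\mu\in\calM$, put $u_i=x_i$ for $i\in I_\mu$ and $u_i=-x_i$ for $i\in I_{-\mu}$. A vector $v$ is \emph{$\mu$-aligned} if $\ip v{u_i}>0$ for all but at most $2\eps n$ indices $i\in I_\mu\cup I_{-\mu}$.
\end{definition}

Under Lemma~\ref{lem:sample}(a), all the points $u_i$ lie in the single ball $B_\mu$. A random hyperplane rarely passes between $\mu$ and a given point of this ball, which makes alignment common at initialization.

\begin{lemma}\label{lem:init}
Fix a sample satisfying Lemma~\ref{lem:sample}(a). With probability at least $1-2\delta$ over the initialization,
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
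\item $\norm{\vt0}\le\eps$ for all $j\in[m]$;
\item for each $\mu\in\calM$, at least $m/20$ neurons of sign $\tilde y(\mu)$ have $\mu$-aligned $\vt0$.
\end{enumerate}
\end{lemma}

Borrowing the term from~\cite{FCB23}, we speak of a \emph{good run} when the conclusions of Lemmas~\ref{lem:sample} and~\ref{lem:init} hold. This event has probability at least $1-4\delta$, and the rest of the section is deterministic.

\subsection{A Sufficient Condition for a Positive Margin}
Near $\mu$, neurons of sign $\tilde y(\mu)$ can only help, since $\phi\ge0$. It is enough that some of them are large and that all neurons of the opposite sign are small.

\begin{condition}\label{cond}
For every $\mu\in\calM$ and $x\in B_\mu$,
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item (amplification) at least $m/20$ neurons of sign $\tilde y(\mu)$ have $\ip{\vt T}x\ge80\eps$;
\item (suppression) every neuron of sign $-\tilde y(\mu)$ has $\ip{\vt T}x\le6\eps$.
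\end{enumerate}
\end{condition}

Indeed, at most $m/2$ neurons have sign $-\tilde y(\mu)$, so Condition~\ref{cond} and~\eqref{eq:update} give, for $x\in B_\mu$,
\begin{equation}\label{eq:margin}
\tilde y(\mu)\,f(x;\Wt T)\ge\frac{80\eps}{20}-\frac{6\eps}2=\eps.
\end{equation}

\subsection{Gradient Descent Produces a Positive Margin}
The next lemma is the inequality of the title. It holds because, for an aligned vector, the cluster at $-\mu$ is almost switched off and the two orthogonal clusters are almost invisible from $B_\mu$. Only the cluster at $\mu$ remains.

\begin{lemma}\label{lem:key}
On a good run, for every $0\le t<T$, every $\mu\in\calM$ and every $\mu$-aligned $v$,
\[
\tilde y(\mu)\,\ip{G_t(v)}x\ge\frac1{25}\qquad\text{for all }x\in B_\mu.
\]
\end{lemma}

By~\eqref{eq:update}, an aligned neuron of sign $\tilde y(\mu)$ rises everywhere on $B_\mu$, and hence stays aligned. An aligned neuron of the other sign falls everywhere on $B_\mu$. These two facts yield the two halves of Condition~\ref{cond}.

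\begin{lemma}\label{lem:dynamics}
On a good run, Condition~\ref{cond} holds.
\end{lemma}

Together with~\eqref{eq:margin} and Lemma~\ref{lem:sample}(a), this proves Proposition~\ref{prop:margin}.

\section{Discussion}
We have derived the theorem of~\cite{FCB23} from one inequality, used with both signs. The proof also shows how little the result depends on. The cluster distribution enters only through the probability that $\norm z>\eps$. The training labels enter only through $|\calN|\le\eps n$, so the margin bound survives if up to $\eps n$ corruptions are chosen after seeing all the inputs and the initialization. A large first step is not needed.

The longer analysis in~\cite{FCB23} gives information beyond its main theorem that we have not reproduced, for example that nearly all neurons become correlated with a cluster mean after one step. Both proofs use very large constants, and both rely on early stopping to keep every $g_{i,t}$ bounded below. It would be interesting to know whether an argument of similar length can follow the network until it begins to fit the noisy labels.

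\appendix
\section{Proofs of the Lemmas and the Theorem}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sample}}
By~\ref{a:sigma}, $K\sigma\sqrt d\le K/C\le\eps$. Applying~\eqref{eq:paouris} to $z/\sigma$ and using~\ref{a:d}, we get
\begin{equation}\label{eq:tail}
\P(\norm z>\eps)\le e^{-\sqrt d}\le\delta/n.
\end{equation}
Hence (a) fails with probability at most $\delta$. The counts $|\calN|$ and $|I_\mu|$ are binomial, with means $\eta n\le\eps n/2$ (by~\ref{a:eta}) and $n/4$. By Hoeffding's inequality and~\ref{a:n}, the probability that (b) or (c) fails is at most $e^{-\eps^2n/2}+4e^{-n/200}\le5\delta^5\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}
Each $\vt0$ is distributed as $\sinit\sqrt m\,\xi$ with $\xi\sim\mathsf N(0,I_d)$.

(a) Markov's inequality gives $\P(\norm\xi^2>4d)\le e^{-d}\,\E e^{\norm\xi^2/4}=e^{-d}2^{d/2}\le e^{-d/2}$. Since $2\sinit\sqrt{md}\le\eps$ by~\ref{a:init}, part (a) fails with probability at most $me^{-d/2}$. This is at most $\delta$ by~\ref{a:d}.

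(b) Fix $\mu$. As $u_i\in B_\mu$, the angle $\theta_i$ between $u_i$ and $\mu$ is at most $\arcsin\eps\le\pi\eps/2$. The projection of $\xi$ onto a plane containing $u_i$ and $\mu$ has a uniformly distributed direction. Therefore $\ip\xi{u_i}$ and $\ip\xi\mu$ differ in sign with probability $\theta_i/\pi\le\eps/2$. If $D$ counts the indices at which they differ, then $\E D\le\eps n/2$, and by Markov's inequality
\[
\P(\xi\text{ is $\mu$-aligned})\ge\P(\ip\xi\mu>0)-\P(D>2\eps n)\ge\frac12-\frac14=\frac14.
\]
There are $k=\lfloor m/2\rfloor\ge2m/5$ neurons of sign $\tilde y(\mu)$, and they are independent. By Hoeffding's inequality, at least $k/8\ge m/20$ of them are $\mu$-aligned, except with probability $e^{-k/32}\le e^{-m/80}$. By a union bound over $\mu$ and~\ref{a:m}, part (b) fails with probability at most $4e^{-m/80}\le4\delta^3\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
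Points in the four balls, including all the $x_i$, have norm at most $2$. Hence for all $t\le T$, all $v$ and all $j$,
\begin{equation}\label{eq:norms}
\norm{G_t(v)}\le2\qquad\text{and}\qquad\norm{\vt t}\le\eps+2\alpha T\le1.
\end{equation}
At most half of the neurons have each sign, so $|f(x_i;\Wt t)|\le1$ and $g_{i,t}\ge1/(1+e)\ge1/4$.

Now let $v$ be $\mu$-aligned, let $x\in B_\mu$, and write $\phi_i'=\phi'(\ip v{x_i})\in[0,1]$. Then
\begin{align*}
\tilde y(\mu)\,\ip{G_t(v)}x
&\overset{(i)}\ge\frac1n\sum_{i=1}^n g_{i,t}\,\phi_i'\,\tilde y(\mu)\,y_i\,\ip{\bar x_i}\mu-3\eps\\
&\overset{(ii)}\ge\frac1n\sum_{i\in I_\mu}g_{i,t}\,\phi_i'-\frac1n\sum_{i\in I_{-\mu}}g_{i,t}\,\phi_i'-5\eps\\
&\overset{(iii)}\ge\frac1n\sum_{i\in I_\mu}g_{i,t}-7\eps\;\ge\;\frac15\cdot\frac14-7\eps\;\ge\;\frac1{25}.
\end{align*}
Step $(i)$ uses $|\ip{x_i}x-\ip{\bar x_i}\mu|\le\norm{x_i-\bar x_i}\norm x+\norm{x-\mu}\le3\eps$. Step $(ii)$ replaces each $y_i$ by $\tilde y(\bar x_i)$, which changes at most $\eps n$ summands by at most $2$ each. The product $\tilde y(\mu)\tilde y(\bar x_i)\ip{\bar x_i}\mu$ equals $1$ on $I_\mu$, equals $-1$ on $I_{-\mu}$, and vanishes elsewhere. Step $(iii)$ replaces $\phi_i'$ by $1$ on $I_\mu$ and by $0$ on $I_{-\mu}$. By alignment, this changes at most $2\eps n$ summands by at most $1$ each. \qed

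\subsection{Proof of Lemma~\ref{lem:dynamics}}
Fix $\mu\in\calM$, and recall that every $u_i$ lies in $B_\mu$.

\paragraph{Amplification.} Let $j$ be one of the at least $m/20$ neurons given by Lemma~\ref{lem:init}(b). If $t<T$ and $\vt t$ is $\mu$-aligned, then~\eqref{eq:update} and Lemma~\ref{lem:key} give
\[
\ip{\vt{t+1}}x\ge\ip{\vt t}x+\frac\alpha{25}\qquad\text{for all }x\in B_\mu.
\]
Taking $x=u_i$ shows that $\vt{t+1}$ is $\mu$-aligned as well. By induction the display holds for all $0\le t<T$. Summing it, we get $\ip{\vt T}x\ge-2\eps+\alpha T/25\ge-2\eps+1/100\ge80\eps$ on $B_\mu$.

\paragraph{Suppression.} Let $j$ be any neuron of sign $-\tilde y(\mu)$, and put $h_t=\min_{x\in B_\mu}\ip{\vt t}x$. Let $t<T$. If $h_t>0$, then $\vt t$ is $\mu$-aligned, so~\eqref{eq:update} and Lemma~\ref{lem:key} give $h_{t+1}\le h_t$. If $h_t\le0$, then~\eqref{eq:norms} gives $h_{t+1}\le h_t+4\alpha\le4\eps$. Since $h_0\le\ip{\vt0}\mu\le\eps$, induction yields $h_T\le4\eps$. The ball has diameter $2\eps$ and $\norm{\vt T}\le1$, so $\ip{\vt T}x\le h_T+2\eps\le6\eps$ on $B_\mu$. \qed

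\subsection{Proof of Theorem~\ref{thm:main}}
We have $\alpha\le1/\sqrt C\le\eps$ and $1/4\le\alpha T\le1/4+2\alpha\le1/3$, so Proposition~\ref{prop:margin} applies. On its event, $\sgn f(x_i;\Wt T)=\tilde y(\bar x_i)$ for every $i$, which is part~1. On the same event, a fresh example can be misclassified only if its label is flipped or $\norm z>\eps$. By~\eqref{eq:tail}, this has probability at most $\eta+\delta/n$. Finally, $\delta/n\le1/(2\sqrt n)\le C\sqrt{\log(1/\delta)/n}$ because $\delta<1/2$. \qed

\end{document}
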